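# SHARP TAIL BOUNDS OF CONDITION NUMBERS FOR RANDOM CONIC SYSTEMS WITH UNEQUALLY SMOOTH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Goffin-Cheung-Cucker condition number $\mathscr C(A)$ of the system $Ax\le 0$, $x\ne0$ when the $n\ge m$ rows of $A$ are independent unit vectors in $\mathbb R^m$ with different distributions, and we ask how much each row contributes to its tail. If the rows have densities bounded by $K_1\ge\dots\ge K_n$, we show that $\mathrm P[\mathscr C(A)>t]\le C_m\Gamma/t$, where $\Gamma$ is an explicit weighted geometric mean of the sums $K_r+\dots+K_n$, $2\le r\le m$. The largest bound $K_1$ does not appear. Provided that $K_n$ exceeds a constant depending only on $m$, for every $n$ and $t\ge1$ there are such distributions for which the tail equals $\min(1,\Gamma/t)$ up to a factor depending only on $m$. For rows with Hauser-Müller smoothness parameters $\alpha_1\le\dots\le\alpha_n$, we deduce that the worst-case tail exponent is exactly $\min\{1,\ \alpha_1+\dots+\alpha_m,\ (m-1)(\alpha_1+\alpha_2)\}$. Finally, for arbitrary densities, we characterise when a given moment of $\ln\mathscr C(A)$ is finite under all rearrangements of the densities. The criterion involves only pairs of rows and does not depend on $m$.

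**AMS subject classifications.** Primary 90C31, 60D05; secondary 90C05, 52A22.

**Key words.** Condition numbers, conic feasibility, random matrices, uniform absolute continuity.

## 1. Introduction.

Given $A\in\mathbb R^{n\times m}$ with $n\ge m\ge2$, the conic feasibility problem asks which of the two systems

$$Ax\le0,\ x\ne0\qquad\text{and}\qquad A^{\mathrm T}y=0,\ y\ge0,\ y\ne0$$

has a strict solution. The Goffin-Cheung-Cucker condition number $\mathscr C(A)$ [11, 4] measures how close $A$ is to the matrices for which neither does. It also controls the cost of algorithms. For example, the interior-point method of Cucker and Peña [8] takes $\mathscr O(\sqrt n\,(\ln n+\ln\mathscr C(A)))$ iterations. Since $\mathscr C(A)$ is unchanged by positive scaling of the rows, we take them to be unit vectors.

Hauser and Müller [13] attached a *smoothness parameter* $\alpha\in[0,1]$ to each absolutely continuous distribution on the sphere. They showed that for i.i.d. rows the tail of $\mathscr C(A)$ decays with exponent at least $\alpha$, and indeed at least $\min(1,2\alpha)$. Their main tool is a theorem saying that a product measure is exactly as smooth as its roughest factor. That theorem allows unequal factors, although their input models have identically distributed rows. For independent rows with parameters $\alpha_1\le\dots\le\alpha_n$ it gives the exponent $\alpha_1$. This suggests a question. *Is a random conic system as badly conditioned as its roughest constraint? If not, how much does each constraint contribute?*

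Our main result answers this question for bounded densities. Suppose that the rows are independent, with densities relative to the uniform probability measure bounded by $K_1\ge\dots\ge K_n$. Put $L_r:=K_r+\dots+K_n$ and

$$\Gamma:=L_2^{\frac1{m-1}}\prod_{r=3}^m L_r^{\frac1{(m-r+1)(m-r+2)}}.\tag{1.1}$$

The exponents sum to one. Theorems 4.2 and 5.2 show that for all $n\ge m$ and $t\ge1$,

$$c_m\min\Big(1,\frac\Gamma t\Big)\ \le\ \sup\mathrm P[\mathscr C(A)>t]\ \le\ C_m\min\Big(1,\frac\Gamma t\Big),\tag{1.2}$$

where the supremum is over all such input models. The upper bound is unconditional, with $C_m=(2m)^{7+5\ln m}$. The lower bound requires $K_n$ to exceed a constant depending only on $m$, and some condition of this kind is necessary. Thus the roughest row contributes nothing, and it may even be deterministic.

Decomposing a density into its level sets extends the analysis to unbounded densities. Theorem 6.2 shows that the worst-case tail exponent for independent rows with smoothness parameters $\alpha_1\le\dots\le\alpha_n$ is

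$$\tau:=\min\{1,\ \alpha_1+\dots+\alpha_m,\ (m-1)(\alpha_1+\alpha_2)\}.\tag{1.3}$$

The second term comes from $m$ rows near a common hyperplane. The third comes from two nearly antipodal rows, and it is never smaller than the second when the $\alpha_i$ are equal. If two rows have parameter zero then $\tau=0$, but $\ln\mathscr C(A)$ may still have finite moments. Theorem 7.1 determines when this holds for all rearrangements of the densities.

Earlier tail bounds for $\mathscr C(A)$ concern rows of equal smoothness. Uniform rows were treated by Cheung-Cucker-Hauser [5] and Bürgisser-Cucker-Lotz [3]. Dunagan-Spielman-Teng [10] studied Renegar's condition number under Gaussian perturbations with a common variance. Bürgisser-Amelunxen [2], building on [7, 13], allowed the rows to have different centres, with a common radius and a common order of pole. The bounds of [2, 10] exploit the shape of the distributions, so they are not comparable with (1.2). From [1, 2, 10] we take the idea that in an ill-conditioned system some row lies near the boundary of a convex set determined by the others. Our version of it treats feasible and infeasible systems together and loses no logarithm in $t$.

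The closest analytic results are the inequalities for negative powers of determinants due to Christ [6], Drury [9] and Gressman [12]. Our use of geometric means of one-row estimates is modelled on multilinear interpolation as used in that field. For equal parameters, (1.3) reduces to the exponent $\min(1,m\alpha)$ conjectured in [13]. That special case can also be deduced from the determinant inequalities, and we claim no novelty for it. For unequal parameters and $m\ge4$, determinants have a different tail and do not yield (1.3); see Example 3.

## 2. Notation.

Throughout, $n\ge m\ge2$, and $A$ has independent rows $X_1,\dots,X_n\in\mathrm S^{m-1}$. Deterministic rows are written $x_1,\dots,x_n$, and $\operatorname{conv}(A)$ is their convex hull. We write $\nu$ for the uniform probability measure on $\mathrm S^{m-1}$, $\mathrm B_\varrho$ for the closed ball of radius $\varrho$ about the origin, and $\omega_d$ for the volume of the unit ball in $\mathbb R^d$. Note that

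$$\frac{\omega_d}{\omega_{d-1}}=\int_{-1}^1(1-s^2)^{\frac{d-1}2}ds\ge\int_{-1}^1(1-|s|)^{d-1}ds=\frac2d.\tag{2.1}$$

As in [13], $\tilde{\mathscr O}(t^{-\tau})$ means $\mathscr O(t^{-\tau+\varepsilon})$ for every $\varepsilon>0$.

A law $\mu$ on the sphere is *$K$-bounded* if $\mu\le K\nu$. By convention, every law is $\infty$-bounded. We regard (1.1) as a symmetric function $\Gamma(K_1,\dots,K_n)$ on $[1,\infty]^n$ by first sorting its arguments. Its exponents are denoted by $a_2,\dots,a_m$, and they satisfy

$$a_2+\dots+a_r=\frac1{m-r+1},\qquad a_r\ge m^{-2}\qquad(2\le r\le m).\tag{2.2}$$

For positive numbers $\delta,\Lambda_2,\dots,\Lambda_m$ let

$$v_r:=\frac{\delta}{\Lambda_r}\prod_{j=r+1}^m\frac{\Lambda_j}{\Lambda_r}\qquad(2\le r\le m).\tag{2.3}$$

Then

$$\frac{v_{r+1}}{v_r}=\Big(\frac{\Lambda_r}{\Lambda_{r+1}}\Big)^{m-r+1}\qquad\text{and}\qquad\prod_{r=2}^m v_r^{a_r}=\frac{\delta}{\Lambda_2}.\tag{2.4}$$

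Indeed, the exponent of $\Lambda_j$ in the product is $a_2+\dots+a_{j-1}-(m-j+1)a_j$, which equals $-1$ for $j=2$ and $0$ for $j\ge3$. This cancellation is the reason for the exponents in (1.1).

## 3. Certificates of Ill-Conditioning.

For a matrix with unit rows, the definition of [4] reads

$$\mathscr C(A)=|\gamma(A)|^{-1},\qquad\gamma(A):=\max_{u\in\mathrm S^{m-1}}\min_i\langle x_i,u\rangle.$$

If $0\notin\operatorname{conv}(A)$, then $A$ is strictly feasible and $\gamma(A)$ is the distance from the origin to $\operatorname{conv}(A)$. Otherwise $-\gamma(A)$ is the largest $\varrho\ge0$ with $\mathrm B_\varrho\subseteq\operatorname{conv}(A)$. In both cases, with the boundary taken in $\mathbb R^m$,

$$\mathscr C(A)^{-1}=\operatorname{dist}\big(0,\partial\operatorname{conv}(A)\big).\tag{3.1}$$

A *$\delta$-certificate* for $A$ is a pair $(u,\lambda)$, where $u\in\mathrm S^{m-1}$ and $\lambda\in\mathbb R^n$ is a probability vector with at most $m$ nonzero entries, such that

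$$\langle x_i,u\rangle\ge-\delta\quad(i=1,\dots,n),\qquad\Big\|\sum_i\lambda_ix_i\Big\|\le\delta.$$

The events that we define through certificates are semialgebraic, and hence measurable.

**Lemma 3.1.** *If $\mathscr C(A)>1/\delta$, then $A$ has a $\delta$-certificate. If $\delta\le1/m$, then in every $\delta$-certificate at least two of the $\lambda_i$ are at least $1/(2m)$.*

*Proof.* Let $u$ attain the maximum that defines $\gamma(A)$. By (3.1), some boundary point of $\operatorname{conv}(A)$ has norm less than $\delta$. This point is a convex combination of the rows in a supporting hyperplane, and by Carathéodory's theorem $m$ of them suffice.

If $\lambda'$ is the largest coefficient of a certificate, the triangle inequality gives $\lambda'\le\delta+(1-\lambda')$. Hence $1-\lambda'\ge(1-\delta)/2\ge(m-1)/(2m)$. This mass is shared by at most $m-1$ other coefficients. □

The next lemma bounds the measure of the positions in which one row can take part in a certificate.

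**Lemma 3.2.** *Fix an index $i$, the rows $x_j$ with $j\ne i$, a number $\Lambda\in(0,1]$, and a compact convex set $Z\supseteq\mathrm B_\varrho$ with $\varrho>0$. Let $F$ be the set of $x_i\in\mathrm S^{m-1}$ such that $-x_i\in Z$ and $A$ has a $\delta$-certificate with $\lambda_i\ge\Lambda/2$. Then*

$$\nu(F)\le\frac{8m\delta}{\Lambda}\cdot\frac{\operatorname{vol}(Z)}{\varrho\,\omega_m}.$$

*Proof.* Consider the convex body

$$Q:=\frac2\Lambda\Big(\operatorname{conv}\big(\{0\}\cup\{x_j:j\ne i\}\big)+\mathrm B_\delta\Big),$$

which does not depend on $x_i$. Let $x_i\in F$, with certificate $(u,\lambda)$. Then $-(2\lambda_i/\Lambda)x_i\in Q$, so the segment $[0,-x_i]$ lies in $D:=Q\cap Z$. Every $z\in Q$ satisfies $\langle z,u\rangle\ge-4\delta/\Lambda$, while every $z$ on the segment satisfies $\langle z,u\rangle\le\delta$. With $\eta:=8\delta/\Lambda$, it follows that $z-\eta u\notin D$ for all $z$ on the segment.

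The union of these segments has volume $\omega_m\nu(F)$, and it consists of points of $D$ within distance $\eta$ of $\partial D$. The inner parallel sets of $D$ are convex subsets of $Z$, and surface area is monotone under inclusion of convex bodies [14]. The coarea formula therefore gives $\omega_m\nu(F)\le\eta\operatorname{area}(\partial Z)$. Finally, $\operatorname{vol}(Z)\ge\varrho\operatorname{area}(\partial Z)/m$ by the divergence theorem, because $\mathrm B_\varrho\subseteq Z$. □

## 4. Tail Events under Bounded Densities.

In this section the law of $X_i$ is $K_i$-bounded, where $\infty\ge K_1\ge\dots\ge K_n\ge1$. We may assume that $K_2<\infty$, since otherwise $\Gamma=\infty$.

By Lemma 3.1, one of the two large coefficients of a certificate has index $i\ge2$. Lemma 3.2 with $Z=\mathrm B_1$ and $\Lambda=1/m$ therefore already gives

$$\mathrm P[\mathscr C(A)>t]\le 8m^2L_2/t.$$

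To replace $L_2$ by $\Gamma$ we must keep track of the small coefficients as well. A row with a small coefficient is only weakly constrained, but it confines the rows with large coefficients to a smaller set $Z$. We record the coefficients of rows $1,\dots,m-1$ individually and pool those of the remaining rows.

Let $\delta\le1/m$, and write $\lceil s\rceil_2$ for the least number $2^k\ge s$ with $k\in\mathbb Z$. Given a $\delta$-certificate, let $\pi$ be a permutation of $\{1,\dots,m-1\}$ with $\lambda_{\pi(1)}\ge\dots\ge\lambda_{\pi(m-1)}$, and put $\lambda_*:=\max(\delta,\lambda_m,\dots,\lambda_n)$. The *profile* of the certificate is the sequence

$$\Lambda_r:=\big\lceil\max(\lambda_{\pi(r)},\lambda_*)\big\rceil_2\quad(2\le r\le m-1),\qquad\Lambda_m:=\lceil\lambda_*\rceil_2.$$

All coefficients other than $\lambda_{\pi(1)}$ are at most $\Lambda_2$. Hence, by Lemma 3.1,

$$1\ge\Lambda_2\ge\dots\ge\Lambda_m\ge\delta,\qquad\Lambda_2\ge\frac1{2m}.\tag{4.1}$$

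**Lemma 4.1.** *Let $2\le r\le m$ and $J:=m-r+1$. Fix powers of two $1\ge\Lambda_r\ge\dots\ge\Lambda_m\ge\delta$, and let $E$ be the event that $A$ has a $\delta$-certificate whose profile ends with $\Lambda_r,\dots,\Lambda_m$. Then, with $v_r$ as in (2.3),*

$$\mathrm P[E]\le(2m)^{3J}L_rv_r.$$

*Proof.* Suppose first that $\Lambda_r=\Lambda_m$, so that $v_r=\delta/\Lambda_m$. If $\Lambda_m<2\delta$, the claimed bound exceeds one. Otherwise $\lambda_*>\Lambda_m/2\ge\delta$, so $\lambda_i>\Lambda_m/2$ for some $i\ge m$. For each such $i$ we condition on the other rows and apply Lemma 3.2 with $Z=\mathrm B_1$. Summing over $i$ gives $\mathrm P[E]\le8mL_mv_r$, which suffices.

Now suppose that $\Lambda_r>\Lambda_m$. Then $r\le m-1$ and $\lambda_{\pi(r)}>\Lambda_r/2$. There are at most $m^{J-2}$ possibilities for the sequence $\pi(r+1),\dots,\pi(m-1)$, and we fix one of them. It determines the set $T:=\{\pi(1),\dots,\pi(r)\}$. Let $i:=\max T$. Then $i\ge r$, so $K_i\le L_r$. Moreover $\lambda_i>\Lambda_r/2$.

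Condition on the rows $x_j$ with $j\ne i$. Choose an orthonormal basis $b_1,\dots,b_m$, depending only on these rows, such that

$$x_j\in\operatorname{Span}(b_1,\dots,b_{r-1})\quad(j\in T\setminus\{i\}),\qquad x_{\pi(q)}\in\operatorname{Span}(b_1,\dots,b_{q-1})\quad(r<q<m).$$

Put $\Lambda_{m+1}:=\Lambda_m$ and let $r\le k\le m$. If $j\ne i$ and $\langle x_j,b_k\rangle\ne0$, then either $j\ge m$ or $j=\pi(q)$ with $q\ge k+1$. In both cases $\lambda_j\le\Lambda_{k+1}$. At most $m-1$ such coefficients are nonzero, so

$$\lambda_i|\langle x_i,b_k\rangle|\le\delta+(m-1)\Lambda_{k+1}\le m\Lambda_{k+1}.$$

Thus $-x_i$ lies in the cylinder

$$Z:=\Big\{z:\ \sum_{k<r}\langle z,b_k\rangle^2\le1,\quad|\langle z,b_k\rangle|\le2m\frac{\Lambda_{k+1}}{\Lambda_r}\ \ (r\le k\le m)\Big\}.$$

This set contains $\mathrm B_\varrho$ for $\varrho:=\Lambda_m/\Lambda_r$, and

$$\operatorname{vol}(Z)=\omega_{r-1}(4m)^J\varrho\prod_{j=r+1}^m\frac{\Lambda_j}{\Lambda_r}.$$

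By (2.1) we have $\omega_{r-1}/\omega_m\le(m/2)^J$. Lemma 3.2 therefore bounds the conditional probability by $8m(2m^2)^JK_iv_r$. Summing over the possible sequences gives

$$\mathrm P[E]\le8m^{J-1}(2m^2)^JL_rv_r\le(2m)^{3J}L_rv_r.\qquad□$$

**Theorem 4.2.** *Let the rows of $A$ be independent, and let the law of $X_i$ be $K_i$-bounded. Then for all $t>0$,*

$$\mathrm P[\mathscr C(A)>t]\le C_m\frac{\Gamma(K_1,\dots,K_n)}t,\qquad C_m:=(2m)^{7+5\ln m}.$$

*Proof.* The claim is trivial for $t<m$, so let $\delta:=1/t\le1/m$. Put

$$H:=\sum_{r=2}^m(m-r+1)a_r=\sum_{j=1}^{m-1}\frac1j\le1+\ln m,\qquad G:=(2m)^{1+5H}\,\Gamma\delta.$$

To each profile we attach the numbers

$$z_r:=\log_2\frac{(2m)^{5(m-r+1)}L_rv_r}{G}\qquad(2\le r\le m).$$

By (2.4) and (4.1), $\sum_ra_rz_r=-\log_2(2m\Lambda_2)\le0$. Since the $a_r$ sum to one, an index $r$ that minimises $z_r$ satisfies

$$d_j:=z_j-z_r\ge0\quad(j>r),\qquad z_r\le-\sum_{j>r}a_jd_j.\tag{4.2}$$

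These conditions involve only $\Lambda_r,\dots,\Lambda_m$. Let $\mathscr T_r$ be the set of sequences $(\Lambda_r,\dots,\Lambda_m)$ as in Lemma 4.1 that satisfy them. Lemmas 3.1 and 4.1 give

$$\mathrm P[\mathscr C(A)>t]\le G\sum_{r=2}^m(2m)^{-2(m-r+1)}\sum_{\mathscr T_r}2^{z_r}.\tag{4.3}$$

The vector $(z_r,d_{r+1},\dots,d_m)$ determines $v_r,\dots,v_m$, and hence determines $\Lambda_m,\Lambda_{m-1},\dots,\Lambda_r$ in turn. Each of its coordinates ranges over a fixed translate of $\mathbb Z$. We sum first over $z_r$, using (4.2), and then over the $d_j$. As $1-2^{-a}\ge a/2$ on $[0,1]$, this yields

$$\sum_{\mathscr T_r}2^{z_r}\le2\prod_{j>r}\frac1{1-2^{-a_j}}\le2(2m^2)^{m-r}\le(2m)^{2(m-r+1)}.$$

The right-hand side of (4.3) is therefore at most $(m-1)G\le C_m\Gamma\delta$. □

Integrating the tail gives $\mathrm E[\ln\mathscr C(A)]\le\ln\Gamma+\ln C_m+1=\ln\Gamma+\mathscr O(\ln^2m)$.

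## 5. Tightness of the Bound.

We now construct input models for which the $m-1$ estimates of Lemma 4.1 balance. The rows will lie in boxes near the hyperplane $\mathbb R^{m-1}\times\{0\}$. The following lemma describes their projections onto that hyperplane.

Let $1=\Lambda_1=\Lambda_2\ge\dots\ge\Lambda_m>0$, and let $e_1,\dots,e_{m-1}$ be the standard basis of $\mathbb R^{m-1}$. Put

$$p_1:=-e_1,\qquad p_r:=e_{r-1}-\frac{\Lambda_{r+1}}{\Lambda_r}e_r\quad(1<r<m),\qquad p_m:=e_{m-1}.$$

Let $R_r\subset\mathbb R^{m-1}$ be the closed box with centre $p_r$ whose half-width in coordinate $j$ is $\varepsilon\min(1,\Lambda_{j+1}/\Lambda_r)$. Its volume is $(2\varepsilon)^{m-1}h_r$, where

$$h_r:=\prod_{j=r+1}^m\frac{\Lambda_j}{\Lambda_r}.$$

**Lemma 5.1.** *There is an $\varepsilon\in(0,1/(2m)]$, depending only on $m$, with the following property. For all choices of $y_r\in R_r$, the solutions of $\sum_{r=1}^mw_ry_r=0$ are the multiples of one vector $w$ that satisfies $\Lambda_r/2\le w_r\le3\Lambda_r/2$ for all $r$.*

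*Proof.* Consider the $(m-1)\times m$ matrix with entries $\Lambda_r(y_r)_j/\Lambda_{j+1}$. Its kernel consists of the vectors $(w_r/\Lambda_r)_r$ with $\sum_rw_ry_r=0$. Entry by entry, it is within $\varepsilon$ of the matrix with columns

$$-e_1,\ e_1-e_2,\ \dots,\ e_{m-2}-e_{m-1},\ e_{m-1}.$$

The latter matrix depends only on $m$, has rank $m-1$, and has kernel spanned by $(1,\dots,1)$. The kernel varies continuously near a matrix of full row rank, and the claim follows. □

We fix this $\varepsilon$ and set $M:=\max\big(1,3^m\omega_m(2\varepsilon)^{1-m}\big)$ and $\kappa_m:=mM$.

**Theorem 5.2.** *There is a constant $c_m>0$, depending only on $m$, with the following property. Let $n\ge m$, let $t\ge1$, and let $K_1\ge\dots\ge K_n\ge\kappa_m$ with $K_2<\infty$. Then there are independent rows $X_i$ with absolutely continuous $K_i$-bounded laws such that*

$$\mathrm P[A\text{ is strictly feasible and }\mathscr C(A)>t]\ge c_m\min\Big(1,\frac{\Gamma(K_1,\dots,K_n)}t\Big).$$

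*Proof.* We construct a one-parameter family of input models that moves $A$ slowly across the boundary of the feasible set, and then average over the parameter. Since $\Gamma$ does not involve $K_1$, we may assume that $K_1=K_2$.

*Step 1: grouping the rows.* Put $W_r:=\max(K_r,L_m)$ for $1\le r\le m$. Then $W_1=W_2\ge\dots\ge W_m=L_m$ and $L_r\le mW_r$. Let $k$ be the number of indices $r\le m-1$ with $K_r\ge L_m$. We partition $\{1,\dots,n\}$ into the sets

$$I_r:=\{r\}\quad(r\le k),\qquad I_r:=\{i>k:\ i\equiv r\bmod(m-k)\}\quad(k<r\le m).$$

For $r>k$, the monotonicity of the $K_i$ gives

$$\sum_{i\in I_r}K_i\ge K_m+K_{m+(m-k)}+K_{m+2(m-k)}+\dots\ge\frac{L_m}{m-k}.$$

As $W_r=K_r$ for $r\le k$ and $W_r=L_m$ for $r>k$, we obtain

$$\sum_{i\in I_r}K_i\ge\frac{W_r}m\qquad(1\le r\le m).\tag{5.1}$$

*Step 2: choosing the scales.* Define

$$\Lambda_1:=1,\qquad\Lambda_{r+1}:=\Lambda_r\Big(\frac{W_{r+1}}{W_r}\Big)^{\frac1{m-r+1}},\qquad\delta_0:=\prod_{r=2}^mW_r^{-a_r},\qquad\sigma_r:=\frac{\delta_0}{\Lambda_r}.$$

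Then $\Lambda_2=1$ and $1/\delta_0\ge\Gamma/m$. For $r\ge2$, the product $h_r\sigma_r$ is the quantity (2.3) with $\delta=\delta_0$. By (2.4), the numbers $W_rh_r\sigma_r$ are all equal and have weighted geometric mean one. The values for $r=1$ and $r=2$ coincide. Hence

$$W_rh_r\sigma_r=1,\qquad\sigma_r\le\sigma_m=\frac1{L_m}\le\frac1{\kappa_m}\qquad(1\le r\le m).\tag{5.2}$$

*Step 3: the input models.* For $i\in I_r$ let $\ell_i:=M/(K_ih_r)$. If $r\le k$, then $\ell_i=M\sigma_r$ by (5.2). If $r>k$, then $h_r=1$ and $\ell_i=M/K_i$. In both cases $\ell_i\le1$.

Let $U_i$ be uniform on $R_r$ and $T_i$ uniform on $[0,\ell_i]$, all independent. For $\theta\in[-1,\kappa_m]$ put

$$V_i(\theta):=(U_i,\ T_i-\theta\sigma_r)\in\mathbb R^m,\qquad X_i(\theta):=V_i(\theta)/\|V_i(\theta)\|,$$

and let $A(\theta)$ have rows $X_i(\theta)$. We have $1/2\le\|U_i\|\le2$ and $|T_i-\theta\sigma_r|\le2$, so $1/2\le\|V_i(\theta)\|\le3$. The vector $V_i(\theta)$ is uniform on a box of volume $(2\varepsilon)^{m-1}M/K_i$. Thus, for every Borel set $F\subseteq\mathrm S^{m-1}$,

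$$\mathrm P[X_i(\theta)\in F]\le\frac{3^m\omega_m\nu(F)}{(2\varepsilon)^{m-1}M/K_i}\le K_i\nu(F).$$

Every value of $\theta$ therefore gives an admissible input model.

*Step 4: crossing the boundary.* Let $\Delta$ be the set of probability vectors $\lambda\in\mathbb R^n$ with $\sum_i\lambda_iU_i=0$. By Lemma 5.1, for any choice of one index from each $I_r$ there is an element of $\Delta$ supported on these indices. Define

$$g(\theta):=\min_{\lambda\in\Delta}\ \sum_{r=1}^m\sum_{i\in I_r}\lambda_i(T_i-\theta\sigma_r).$$

Let $\lambda\in\Delta$ and $w_r:=\sum_{i\in I_r}\lambda_i$. As the boxes are convex, $\sum_rw_ry_r=0$ for some $y_r\in R_r$. Lemma 5.1 and $w_1\le1$ imply $w_r\le3\Lambda_r$ for all $r$. It follows that

$$\delta_0\le\sum_rw_r\sigma_r\le3m\delta_0.$$

Hence $g(-1)\ge\delta_0$, and $g$ is Lipschitz with constant $3m\delta_0$.

Let $E$ be the event that each $I_r$ contains an index $i$ with $T_i\le\kappa_m\sigma_r$. On $E$ we have $g(\kappa_m)\le0$. By (5.2), $\mathrm P[T_i\le\kappa_m\sigma_r]=\min(1,mK_i/W_r)$, and by (5.1) these probabilities sum to at least one over $I_r$. Therefore $\mathrm P[E]\ge(1-\mathrm e^{-1})^m\ge2^{-m}$.

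Put $\delta':=\min(\delta_0,1/(2t))$. On $E$, the function $g$ takes every value in $(0,\delta')$. By the Lipschitz bound, the set of $\theta$ with $0<g(\theta)<\delta'$ has measure at least $\delta'/(3m\delta_0)$. Fubini's theorem now yields a deterministic $\theta$ such that

$$\mathrm P[0<g(\theta)<\delta']\ge\frac{2^{-m}}{\kappa_m+1}\cdot\frac{\delta'}{3m\delta_0}\ge\frac{2^{-m}}{6m^2(\kappa_m+1)}\min\Big(1,\frac\Gamma t\Big).$$

If $g(\theta)>0$, then the origin is not a convex combination of the $V_i(\theta)$, so $A(\theta)$ is strictly feasible. If $\lambda$ attains the minimum that defines $g(\theta)$, then $\operatorname{conv}(A(\theta))$ contains the point

$$\frac{\sum_i\lambda_iV_i(\theta)}{\sum_i\lambda_i\|V_i(\theta)\|},$$

whose norm is at most $2g(\theta)$. By (3.1), the inequalities $0<g(\theta)<\delta'$ thus imply $\mathscr C(A(\theta))>t$. □

The hypothesis on $K_n$ cannot simply be dropped. If all $K_i=1$, then the rows are uniform and $\mathrm E[\ln\mathscr C(A)]\le2\ln m+3.31$ for all $n$, by [3, Theorem 1.4]. Hence $\mathrm P[\mathscr C(A)>n]\to0$ as $n\to\infty$, although $\Gamma\ge n-m+1$.

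## 6. Rows of Unequal Smoothness.

Let $\mu$ have density $f$ with respect to $\nu$, and let $f^*$ be the decreasing rearrangement of $f$ on $(0,1)$. The *modulus* of $\mu$ is

$$\varphi(s):=\sup_{\nu(F)\le s}\mu(F)=\int_0^sf^*(\sigma)\,d\sigma=\int_0^\infty\min\big(s,\nu(f>y)\big)\,dy\qquad(0<s\le1).\tag{6.1}$$

By [13, Proposition 4.3], the smoothness parameter of $\mu$ is the supremum of the $\beta\in[0,1]$ for which $\varphi(s)=\mathscr O(s^\beta)$. Examples 1–3 of [13] provide absolutely continuous laws with every parameter in $[0,1]$. We assign the parameter $0$ to laws that are not absolutely continuous.

A sample from $\mu$ can be drawn in two stages. First draw $Y>0$ with density $y\mapsto\nu(f>y)$, and then draw a uniform point of $\{f>Y\}$. Given $Y$, the law of this point is $K$-bounded with $K:=1/\nu(f>Y)$. We call the random variable $K\ge1$ the *concentration* of $\mu$. By (6.1),

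$$\mathrm P[K\ge1/s]=\int_{\{y:\ \nu(f>y)\le s\}}\nu(f>y)\,dy\le\varphi(s).\tag{6.2}$$

For a law that is not absolutely continuous we set $K:=\infty$.

**Proposition 6.1.** *Let the rows of $A$ be independent with arbitrary laws, and let $K_1,\dots,K_n$ be independent concentrations of these laws. Then for all $t>0$,*

$$\mathrm P[\mathscr C(A)>t]\le C_m\,\mathrm E\Big[\min\Big(1,\frac{\Gamma(K_1,\dots,K_n)}t\Big)\Big].$$

*Proof.* Condition on the first stage of every row and apply Theorem 4.2. □

**Theorem 6.2.** *Let $0\le\alpha_1\le\dots\le\alpha_n\le1$, and let $\tau$ be defined by (1.3).*

*i) If the rows of $A$ are independent with smoothness parameters $\alpha_1,\dots,\alpha_n$, then $\mathrm P[\mathscr C(A)>t]=\tilde{\mathscr O}(t^{-\tau})$.*

*ii) There are independent absolutely continuous rows with these parameters for which*

$$\lim_{t\to\infty}\frac{\ln\mathrm P[\mathscr C(A)>t]}{\ln t}=-\tau.$$

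*Proof.* i) We may assume that $\tau>0$. Then $\alpha_2>0$, so only the first row can fail to be absolutely continuous. Let $S_k:=\alpha_1+\dots+\alpha_k$. For $2\le k\le m-1$ we have $S_k\ge kS_2/2$ and $k(m-k+1)\ge2(m-1)$, so $(m-k+1)S_k\ge(m-1)S_2\ge\tau$. Also $S_m\ge\tau$. By (2.2), this means that

$$S_k\ge\tau(a_2+\dots+a_k)\qquad(2\le k\le m).\tag{6.3}$$

Let $K_1,\dots,K_n\ge1$ be finite, and choose a permutation $\pi$ with $K_{\pi(1)}\ge\dots\ge K_{\pi(n)}$. By (6.3), the partial sums of $(\alpha_{\pi(1)},\dots,\alpha_{\pi(n)})$ dominate those of $(0,\tau a_2,\dots,\tau a_m,0,\dots,0)$. Summation by parts against the nonnegative decreasing sequence $\ln K_{\pi(r)}$ gives

$$\Gamma(K_1,\dots,K_n)^\tau\le n^\tau\prod_{r=2}^mK_{\pi(r)}^{\tau a_r}\le n^\tau\prod_{i:\ \alpha_i>0}K_i^{\alpha_i}.$$

If $\alpha_1=0$, this remains true for $K_1=\infty$, because neither side depends on $K_1$ once it is the largest argument. For $0<\varepsilon<1$, Proposition 6.1 and the inequality $\min(1,s)\le s^{(1-\varepsilon)\tau}$ now yield

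$$\mathrm P[\mathscr C(A)>t]\le C_m\Big(\frac nt\Big)^{(1-\varepsilon)\tau}\prod_{i:\ \alpha_i>0}\mathrm E\big[K_i^{(1-\varepsilon)\alpha_i}\big].$$

The expectations are finite by (6.2).

ii) According as the first, second or third term attains the minimum in (1.3), let $\xi\in\mathbb R^n$ be

$$(0,\dots,0),\qquad(\underbrace{1,\dots,1}_{m},0,\dots,0)\qquad\text{or}\qquad(m-1,m-1,0,\dots,0).$$

For $j\ge1$ let $t_j:=2^j$, and let $\mu_{1j},\dots,\mu_{nj}$ be the laws given by Theorem 5.2 for $t=t_j$ and $K_i=\kappa_mt_j^{\xi_i}$. In the first case $\Gamma\ge1$, and in the other two $\Gamma\ge t_j$. In all cases,

$$t_j^{-\sum_i\alpha_i\xi_i}\min(1,\Gamma/t_j)\ge t_j^{-\tau}.\tag{6.4}$$

Let $\eta_i$ be an absolutely continuous law with parameter $\alpha_i$, and set

$$w_{ij}:=\frac{t_j^{-\alpha_i\xi_i}}{4j^2},\qquad\mu_i:=\sum_jw_{ij}\mu_{ij}+\Big(1-\sum_jw_{ij}\Big)\eta_i.$$

Since $\sum_jw_{ij}<1/2$, we have $\mu_i\ge\eta_i/2$, so the parameter of $\mu_i$ is at most $\alpha_i$. On the other hand,

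$$\mu_{ij}(F)\le\min\big(1,\kappa_mt_j^{\xi_i}\nu(F)\big)\le\kappa_mt_j^{\alpha_i\xi_i}\nu(F)^{\alpha_i}.$$

Hence $\sum_jw_{ij}\mu_{ij}(F)\le\kappa_m\nu(F)^{\alpha_i}$, and the parameter of $\mu_i$ equals $\alpha_i$. For independent rows with laws $\mu_i$, Theorem 5.2 and (6.4) give

$$\mathrm P[\mathscr C(A)>t_j]\ge c_m(4j^2)^{-n}\,t_j^{-\tau}.$$

The claim follows from the monotonicity of the tail and part i). □

## 7. Logarithmic Moments and the Case $\alpha=0$.

By Theorem 6.2, a single row with parameter zero is compatible with algebraic decay, whereas two such rows can destroy it. For interior-point methods, however, the relevant quantities are the moments of $\ln\mathscr C(A)$.

A density $g$ is a *rearrangement* of $f$ if $\nu(g>y)=\nu(f>y)$ for all $y$. The modulus, like the smoothness parameter, is the same for all rearrangements. The next theorem is therefore the best possible criterion in terms of the moduli.

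**Theorem 7.1.** *Let $q>0$, and let $f_1,\dots,f_n$ be probability densities on $\mathrm S^{m-1}$ with moduli $\varphi_1,\dots,\varphi_n$. The following statements are equivalent:*

*i) $\mathrm E[(\ln\mathscr C(A))^q]<\infty$ whenever the rows are independent and the density of each $X_i$ is a rearrangement of $f_i$,*

*ii) for all $i\ne j$,*

$$\int_0^1\varphi_i(s)\varphi_j(s)\Big(\ln\frac1s\Big)^{q-1}\frac{ds}s<\infty.$$

*Proof.* Let $t\ge1$. If at most one concentration is at least $\sqrt t$, then $\Gamma\le n\sqrt t$. By Proposition 6.1 and (6.2), all rearrangements therefore satisfy

$$\mathrm P[\mathscr C(A)>t]\le C_m\Big(nt^{-1/2}+\sum_{i<j}\varphi_i(t^{-1/2})\varphi_j(t^{-1/2})\Big).\tag{7.1}$$

For a bound in the other direction, write $x^{(k)}$ for the $k$-th coordinate of $x$. We define nested sets $E_s\subseteq\mathrm S^{m-1}$ with $\nu(E_s)=s$. For $s\le1/2$ let

$$E_s:=\{x:\ x^{(m)}\ge0,\ |x^{(1)}|\ge\cos\rho\},$$

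where $\rho$ is the angular radius of a cap of measure $s$. For $s>1/2$ let $E_s$ be the cap of measure $s$ centred at $(0,\dots,0,1)$. The function $\psi(x):=\inf\{s:x\in E_s\}$ is uniformly distributed on $[0,1]$ under $\nu$, so $f_i^*\circ\psi$ is a rearrangement of $f_i$. Let $X_i$ have this density. Its law is symmetric in the first coordinate and gives mass $\varphi_i(s)$ to $E_s$. In particular, $\mathrm P[X_i^{(m)}\ge0]=\varphi_i(1/2)\ge1/2$.

Take $\rho=1/t$. The corresponding $s$ is at least $ct^{1-m}$, where $c>0$ depends only on $m$. Fix $i\ne j$, and suppose that $X_i,X_j\in E_s$, that $X_i^{(1)}>0>X_j^{(1)}$, and that all other rows have nonnegative last coordinate. Then the origin is not interior to $\operatorname{conv}(A)$, and (3.1) gives $\mathscr C(A)^{-1}\le\|X_i+X_j\|/2<\rho$. For these rearrangements we thus have

$$\mathrm P[\mathscr C(A)>t]\ge2^{-n}\varphi_i(ct^{1-m})\varphi_j(ct^{1-m}).\tag{7.2}$$

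Both implications now follow by inserting (7.1) and (7.2) into

$$\mathrm E[(\ln\mathscr C(A))^q]=q\int_1^\infty\mathrm P[\mathscr C(A)>t](\ln t)^{q-1}\frac{dt}t$$

and substituting $s=t^{-1/2}$ and $s=ct^{1-m}$, respectively. □

## 8. Examples.

We write $\asymp$ for equality up to positive constant factors. The computations behind the examples are given in the appendix.

**Example 1.** *For $m=2,3,4$, the quantity $\Gamma$ equals $L_2$, $(L_2L_3)^{1/2}$ and $L_2^{1/3}L_3^{1/6}L_4^{1/2}$, respectively. If all $K_i=K\ge\kappa_m$, then the worst-case tail is $\asymp\min(1,nK/t)$, with constants depending only on $m$.*

The next example shows what it costs to add highly concentrated constraints one at a time.

**Example 2.** *Let $k$ rows have density bound $K\ge\kappa_mn$, and let the others have bound $\kappa_m$. With constants depending only on $m$, we have $\Gamma\asymp n$ for $k\le1$, and*

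$$\Gamma\asymp n\,(K/n)^{\frac1{m-k+1}}\qquad(2\le k\le m).$$

A large condition number forces a small $m\times m$ minor. The third example shows that this implication is too weak to give (1.3).

**Example 3.** *Let $n=m\ge4$. Let $X_m$ be uniform, and let the other rows have density proportional to $\|x-x_0\|^{3/2-m}$ for a fixed $x_0\in\mathrm S^{m-1}$. Then*

$$\mathrm P[\mathscr C(A)>t]=\tilde{\mathscr O}(t^{-1}),\qquad\text{whereas}\qquad\mathrm P\big[|\det A|<1/t\big]=\Omega\big(t^{-\frac{m-1}{2m-4}}\big).$$

*The exponent given by the roughest row is only $1/(2m-2)$.*

**Example 4.** *Suppose that $\varphi_i(s)\asymp(\ln(1/s))^{-\beta_i}$ as $s\to0$, where $0<\beta_1\le\dots\le\beta_n$. Then all smoothness parameters are zero. The tail is $\mathscr O((\ln t)^{-\beta_1-\beta_2})$, and this order is attained by suitable rearrangements. If all $\beta_i=\beta$, then $\mathrm E[\ln\mathscr C(A)]$ is finite for all rearrangements if and only if $\beta>1/2$.*

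## 9. Conclusions.

For independent constraints, the roughest row does not govern the conditioning of a conic system. Under density bounds $K_i\ge\kappa_m$, the worst-case tail is $\min(1,\Gamma/t)$ up to factors that depend only on $m$, uniformly in the number of rows. The same estimates give the exact worst-case exponent for unequal smoothness parameters and an exact criterion for logarithmic moments.

We have not determined the best dependence on $m$. The constant $C_m$ in Theorem 4.2 is quasi-polynomial, and we do not know whether it can be made polynomial. Nor do we know the smallest admissible threshold $\kappa_m$ in Theorem 5.2.

## 10. Appendix.

This appendix verifies the claims of Section 8.

**Proof of the Claims of Examples 1 and 2**

*Proof.* For $r\le m\le n$ we have $n/m\le n-r+1\le n$. In Example 1 this gives $L_r\asymp nK$, and (1.2) applies. In Example 2 it gives $L_r\asymp K$ for $r\le k$ and $L_r\asymp n$ for $k<r\le m$. By (2.2), the total exponent of $K$ in $\Gamma$ is $1/(m-k+1)$ for $k\ge2$. It is zero for $k\le1$. □

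**Proof of the Claims of Example 3**

*Proof.* A cap of radius $\rho$ about $x_0$ has uniform measure $\asymp\rho^{m-1}$, and each of the first $m-1$ rows lies in it with probability $\asymp\rho^{1/2}$. These caps are the level sets of the density, so $\alpha_1=\dots=\alpha_{m-1}=1/(2m-2)$, while $\alpha_m=1$. Then $(m-1)(\alpha_1+\alpha_2)=1$ and $\alpha_1+\dots+\alpha_m=3/2$, so $\tau=1$.

With probability $\asymp\rho^{(m-1)/2}$, all of the first $m-1$ rows lie in the cap. Subtracting $X_1$ from $X_2,\dots,X_{m-1}$ then shows that $|\det A|\le(2\rho)^{m-2}$. It remains to take $\rho=t^{-1/(m-2)}/3$. □

**Proof of the Claims of Example 4**

*Proof.* None of the moduli is $\mathscr O(s^\beta)$ for any $\beta>0$, so all parameters vanish. The upper bound is (7.1), and the lower bound is (7.2) with $i=1$ and $j=2$. The last claim is Theorem 7.1 with $q=1$. □
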